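# A Simple Proof of the Directed Cognition Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simple proof of the bounds with which Gabaix and Laibson (2005) compare directed cognition to optimal stopping. The assumptions are theirs: two options, a constant cost of thinking, and Brownian beliefs with deterministic, weakly decreasing volatility. One optional sampling inequality, used twice, replaces the dynamic programming step of the original proof. It also shows that directed cognition is optimal among the rules that stop no later than it does. The triangle inequality replaces an incorrect final step.

JEL classification: C61, D83.

Keywords: directed cognition, myopia, optimal stopping, policy improvement.

# 1 Introduction

Plans to think are often revised. Consider a tenant who is deciding whether to sign a lease. She sets aside an hour to read it. A bad clause may settle the matter in five minutes, or she may still be undecided when the hour is up and give herself another. At each moment she reasons as if her current deadline were final. How much does this mistake cost her?

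Gabaix and Laibson (2005), henceforth GL, call this behavior directed cognition. They study a choice between two options when thinking has a constant flow cost and beliefs are Brownian with deterministic, weakly decreasing volatility. Their main theorem (their Proposition 3) places both the myopic payoff and the optimal payoff between the values of problems with deterministic deadlines. The current paper proves that theorem in full by a simpler route.

The theorem is a chain of five inequalities. The difficult one says that an agent who keeps revising her deadline earns at least as much as an agent who commits to the best deadline. To prove it, I consider all rules that stop no later than the myopic agent does. *First*, any such rule can be improved if it stops while a profitable deadline remains. *Second*, improving the rule "stop now" shows that these rules can match every fixed deadline. *Third*, rules that leave little room for improvement must converge to the myopic rule. The myopic rule is therefore the best of them.

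This argument belongs to the literature on policy improvement for stopping problems. Irle (2006) develops a forward algorithm for such problems, and Kolodko and Schoenmakers (2006) use backward induction to analyze look-ahead rules with finitely many dates. The closest work is Christensen, Irle, and Lemburg (2021, Proposition 3.1), who treat discrete-time Markov chains. They improve a rule by postponing it to a profitable date, truncated at the look-ahead stopping time. I use the same postponement. What I add is to record the size of the gain and apply it to a maximizing sequence, which works in continuous time and needs no iteration.

The upper bound on the optimal payoff uses GL's own second-moment argument, which is already short. Graversen and Peskir (1997) use Wald's identity in a similar way.

Section 2 sets out the model and the results. Section 3 compares the proof with earlier arguments, and Section 4 concludes. Appendix A contains the proofs.

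# 2 Models of stopping

## 2.1 The setting

An agent chooses between a sure payoff of zero and a good of uncertain value. After thinking for time $t$, she estimates that value at

$$x_t=x+\int_0^t\sigma(r)\,dz_r .$$

Here $z$ is a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Throughout the paper, $\sigma:[0,\infty)\to[0,\infty)$ is deterministic and weakly decreasing, and thinking costs $q>0$ per unit of time. Write

$$s(t)=\Big(\int_0^t\sigma(r)^2\,dr\Big)^{1/2},\qquad Y_t=x_t^+-qt ,$$

so that $Y_t$ is the payoff from stopping at $t$.

A standard estimate makes expected payoffs well defined.¹ Take $\lambda>0$ with $\lambda\sigma(0)^2\le q$. Then $\exp\{\lambda(x_t-x-qt/2)\}$ is a supermartingale, so $\sup_t(x_t-x-qt/2)$ exceeds $y$ with probability at most $e^{-\lambda y}$. Let $M$ be this supremum plus $x^+$. Then

$$Y_t\le M-qt/2\ \text{ for all } t,\qquad E[M]<\infty. \tag{1}$$

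Thus $Y_t$ tends to $Y_\infty:=-\infty$. For a stopping time $\tau$, the payoff $E[Y_\tau]$ is finite if $E[\tau]<\infty$ and is $-\infty$ otherwise.

> ¹ Besides the inequalities of Jensen and Fatou, the paper uses three textbook facts (Revuz and Yor 1999, Chapters II and IV). *Maximal inequality:* a continuous nonnegative supermartingale that starts at 1 ever exceeds $b>0$ with probability at most $1/b$. *Optional sampling:* if $N$ is a continuous martingale on $[0,u]$ and $\alpha\le\beta\le u$ are stopping times, then $E[N_\beta\mid\mathcal F_\alpha]=N_\alpha$. *Wald's identities:* if $\sigma$ is bounded and $E[\tau]<\infty$, then $E[x_\tau]=x$ and $E[x_\tau^2]=x^2+E[s(\tau)^2]$.

## 2.2 Rational cognition and directed cognition

A rational agent optimizes over all stopping times and obtains

$$V(x,\sigma)=\sup_\tau E[Y_\tau].$$

Under directed cognition, the agent compares stopping now only with stopping at a deterministic deadline $u\ge0$. Let $Z$ be standard normal and let $v^1(x,r)=E[(x+rZ)^+]$. At time $t\le u$, the expected gain from waiting until $u$ is

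$$G_u(t)=v^1\Big(x_t,\sqrt{s(u)^2-s(t)^2}\Big)-x_t^+-q(u-t).$$

Set $G_u(t)=0$ for $t\ge u$. Then $G_u(t)$ is continuous in $(t,u)$. Since beliefs have independent Gaussian increments,

$$Y_t+G_u(t)=E[Y_u\mid\mathcal F_t],\qquad 0\le t\le u. \tag{2}$$

As in GL (Section 2.3), the agent reconsiders continuously and stops as soon as no deadline offers a gain. Her stopping time and her true expected payoff are

$$T=\inf\{t\ge0: G_u(t)\le0\text{ for all }u\},\qquad V^1(x,\sigma)=E[Y_T].$$

The time $T$ is the first entry of $(t,x_t)$ into a closed set. It is therefore a stopping time, and $G_u(T\wedge u)\le0$ for every $u$. It is not assumed to be finite.

## 2.3 Comparing directed cognition to rules that stop sooner

Let $m$ be the highest payoff available to an agent who must stop by $T$:

$$m=\sup\{E[Y_\tau]:\tau\text{ is a stopping time},\ \tau\le T\}.$$

By (1), $m$ is finite. The following inequality is the main tool.

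**Proposition 1** *For every stopping time $\tau\le T$ with finite mean and every deadline $u\ge0$,*

$$E[Y_\tau]+E[G_u(\tau)^+]\le m. \tag{3}$$

In words, any gain that a rule passes up can be collected without going beyond $T$. If $T$ arrives before the deadline, the remaining wait is worth at most zero, so nothing is lost by abandoning it.

**Proposition 2** *Directed cognition is optimal among the rules that stop no later than it does, and it earns at least as much as every fixed deadline:*

$$V^1(x,\sigma)=m\ge\sup_{u\ge0}E[Y_u].$$

*In particular, $E[T]<\infty$.*

Appendix A proves both Propositions.

## 2.4 Bounds on the value functions

GL state their bounds in terms of three functions, $v^0$, $v^1$ and $v^2$ (the superscripts are labels). These can be written in a common form:

$$v^0(x,r)=\frac{x+\max\{|x|,r\}}2,\qquad v^1(x,r)=\frac{x+E|x+rZ|}2,\qquad v^2(x,r)=\frac{x+\sqrt{x^2+r^2}}2 .$$

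The associated subjective value functions are

$$S^i(x,\sigma)=\sup_{h\ge0}\{v^i(x,s(h))-qh\},\qquad i=0,1,2.$$

Note that $S^1(x,\sigma)=\sup_uE[Y_u]$. The next two Propositions are GL's results and carry the same numbers as in their paper.

**Proposition 3** *Let $\sigma$ be deterministic and weakly decreasing, and let $q>0$. For every real $x$,*

$$
\begin{aligned}
S^0\big(x,\sqrt{2/\pi}\,\sigma\big)&\le S^1(x,\sigma)\le V^1(x,\sigma)\le V(x,\sigma)\le S^2(x,\sigma)\\
&\le S^0(x,\sigma)+\tfrac12\min\{|x|,\,S^0(0,\sigma)\}.
\end{aligned}\tag{4}
$$

The proof in Appendix A gives slightly more: the last inequality holds with $|x|/2$ in place of $|x|$.

**Proposition 4** *Under the same assumptions,*

$$V\big(0,\sqrt{2/\pi}\,\sigma\big)\le V^1(0,\sigma)\le V(0,\sigma).$$

Since $\sqrt{2/\pi}\approx0.8$, an agent who starts out indifferent loses no more from myopia than a rational agent would lose from a cut of about one fifth in $\sigma$.

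# 3 Comparing the proof to earlier arguments

The main simplification concerns $S^1\le V^1$. GL define both value functions at every date and belief, derive a short-horizon recursion for each, and follow their difference along the belief path up to $T$. Their recursion for $V^1$ leaves out the paths on which the agent stops within the short horizon, and the permitted horizon depends on the state. A complete version of that argument therefore needs a localization and a passage from local inequalities to the random time $T$.

The present proof removes these steps. Here $V^1$ and $S^1$ are two numbers, each compared with the number $m$ through (3). No value function is evaluated at a future state, no best deadline is selected, and the shape of the stopping boundary plays no role. The proof also dispenses with the iteration in Christensen, Irle, and Lemburg (2021), which converges because each postponement lasts at least one period. It uses only the familiar principle that near-maximizers nearly satisfy a first-order condition (compare Ekeland 1974).

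The two outer inequalities of (4) become elementary comparisons of the $v^i$. For the first, GL use a tangent line to $v^1$ and a formula for $S^0$; multiplying by the sign of $Z$ is enough. For the last, a new argument is needed. GL bound $S^2(x,\sigma)$ by $x^++S^0(0,\sigma)$ and assert that this is at most the last term of (4). That assertion fails for $\sigma\equiv1$, $q=1$ and $x=1/8$. There $S^0(0,\sigma)=1/16$ and $S^0(x,\sigma)=1/8$, so it would require $3/16\le5/32$. Their stated bound is nevertheless true, and it follows from the triangle inequality in the plane.

The third and fourth inequalities are proved as in GL.

# 4 Conclusion

The directed cognition bounds follow from one postponement inequality, Wald's identities, and two elementary comparisons. The postponement inequality also identifies the myopic agent's mistake: she may stop too early, but no rule that stops sooner does better.

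The results have the same limits as the original ones. They concern two options, and the bound $V\le S^2$ relies on decreasing volatility. GL's question about upper bounds for three or more options is not addressed here.

# 5 Appendix A: Proofs

## 5.1 Proof of Proposition 1

Let $A=\{G_u(\tau)>0\}$. This event is contained in $\{\tau<u\}$ and belongs to $\mathcal F_{\tau\wedge u}$. Put $\rho=T\wedge u$ on $A$ and $\rho=\tau$ elsewhere, so that $\rho$ is a stopping time with $\tau\le\rho\le T$. Optional sampling of the martingale (2) at $\tau\wedge u$ and $T\wedge u$ gives

$$E\big[(Y_\tau+G_u(\tau))\mathbf 1_A\big]=E\big[(Y_\rho+G_u(T\wedge u))\mathbf 1_A\big]\le E[Y_\rho\mathbf 1_A].$$

Adding $E[Y_\tau\mathbf 1_{A^c}]$ to both sides yields $E[Y_\tau]+E[G_u(\tau)^+]\le E[Y_\rho]\le m$. ∎

## 5.2 Proof of Proposition 2

Taking $\tau=0$ in (3) gives $E[Y_u]=Y_0+G_u(0)\le m$ for every $u$.

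Next choose stopping times $\tau_n\le T$ with $E[Y_{\tau_n}]\ge m-2^{-n}$. They have finite means by (1), so (3) gives

$$E\sum_{n\ge1}G_u(\tau_n)^+\le1 .$$

Hence, almost surely, $G_u(\tau_n)^+\to0$ for all rational $u\ge0$. On such a path, any finite limit point $t$ of $(\tau_n)$ satisfies $G_u(t)\le0$ for all rational $u$, and by continuity for all $u$. This forces $t\ge T$. Since $\tau_n\le T$, it follows that $\tau_n\to T$ in $[0,\infty]$, and so $Y_{\tau_n}\to Y_T$.

Fatou's lemma, applied to $M-Y_{\tau_n}\ge0$, now gives $E[Y_T]\ge m$. The reverse inequality holds by the definition of $m$, and (1) then implies $E[T]<\infty$. ∎

## 5.3 Proof of Proposition 3

The items below follow (4) from left to right.

1. For $r\ge0$, the quantity $E|x+rZ|$ is at least $|x|$ and at least $E[(x+rZ)\operatorname{sgn}Z]=\sqrt{2/\pi}\,r$. Thus $v^0(x,\sqrt{2/\pi}\,r)\le v^1(x,r)$. Set $r=s(h)$, subtract $qh$, and take suprema.

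2. The inequality $S^1\le V^1$ is Proposition 2.

3. The inequality $V^1\le V$ holds because $T$ is a stopping time.

4. By (1), it suffices to consider stopping times with $h:=E[\tau]<\infty$. Since $\sigma$ is decreasing, $s(\cdot)^2$ is concave. Wald's identities and Jensen's inequality give $E[x_\tau]=x$ and
$$(E|x_\tau|)^2\le E[x_\tau^2]=x^2+E[s(\tau)^2]\le x^2+s(h)^2 .$$
Therefore $E[Y_\tau]=\tfrac12(x+E|x_\tau|)-qh\le v^2(x,s(h))-qh\le S^2(x,\sigma)$.

5. Let $k=2S^0(0,\sigma)=\sup_h\{s(h)-2qh\}$, which is finite and nonnegative. Exchanging the supremum and the maximum in the definition of $S^0$ gives
$$2S^0(x,\sigma)-x=\max\{|x|,k\}.$$
Since $s(h)\le k+2qh$, the triangle inequality gives $\sqrt{x^2+s(h)^2}\le\sqrt{x^2+k^2}+2qh$. Hence
$$2S^2(x,\sigma)-x\le\sqrt{x^2+k^2}\le\max\{|x|,k\}+\tfrac12\min\{|x|,k\},$$
where the last step uses $a^2+b^2\le(a+b/2)^2$ for $a\ge b\ge0$. Subtracting the two displays yields $S^2(x,\sigma)-S^0(x,\sigma)\le\tfrac12\min\{|x|/2,\,S^0(0,\sigma)\}$. ∎

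## 5.4 Proof of Proposition 4

At $x=0$, the upper bound in (4) reads $V(0,\sigma)\le S^0(0,\sigma)$. Use this bound with volatility $\sqrt{2/\pi}\,\sigma$, followed by the first three inequalities of (4):

$$V\big(0,\sqrt{2/\pi}\,\sigma\big)\le S^0\big(0,\sqrt{2/\pi}\,\sigma\big)\le V^1(0,\sigma)\le V(0,\sigma).\qquad∎$$
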